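# The Computational Complexity of Being Highly Responsible

Claude

*Autonomous unpublished manuscript*

## Abstract

Aleksandrowicz, Chockler, Halpern, and Ivrii showed that Halpern and Pearl's update to their definition of actual cause makes causes harder to recognize. We ask what happens if only causes with a high degree of responsibility matter, and show that the comparison is reversed. For each fixed $k\ge1$, deciding whether $X=x$ has responsibility at least $1/(k+1)$ is $\Sigma_2^P$-complete under the original definition, but only $\Theta_2^P$-complete under the updated one. Given an NP oracle, the responsibility and blame of $X=x$ can be approximated in polynomial time to any fixed additive error under the updated definition. Under the original definition, the best possible error is exactly $1/4$, unless the polynomial hierarchy collapses.

These results hold even in binary models, where responsibility under the original definition has been reported to lie in $\mathrm{FP}^{\mathrm{NP}[\log n]}$. That bound therefore fails unless the hierarchy collapses. We determine when it does hold. For primitive effects and a finite set of Boolean gates, it holds if the gates are all monotone, all affine, or all *zigzag-free*. In every other case the problem is $\mathrm{FP}^{\Sigma_2^P[\log n]}$-complete.

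## 1 Introduction

Halpern and Pearl (2001) defined actual causality as counterfactual dependence under a contingency. In response to an example of Hopkins and Pearl (2003), they later restricted the contingencies allowed (Halpern and Pearl 2005). We call the two versions the *original* and the *updated* HP definition.

Under the original definition, recognizing a cause is NP-complete in binary models and $\Sigma_2^P$-complete in general (Eiter and Lukasiewicz 2002). Aleksandrowicz, Chockler, Halpern, and Ivrii (2014), henceforth ACHI, showed that the update raises the complexity. Even in binary models, it becomes $\Sigma_2^P$-complete for singleton causes and $D_2^P$-complete for conjunctions.

Being a cause is a weak property: every voter in a unanimous election is a cause of the outcome. Chockler and Halpern (2004) therefore graded causes. The *degree of responsibility* $dr$ is $1/(k+1)$, where $k$ is the number of values that the contingency must change, and the *degree of blame* is its expectation. A user of these notions will often want only the causes with large $dr$, or the value of $dr$ to within $0.1$. Does the update make these problems harder too?

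For singleton causes, it makes them easier. Each entry below is a completeness result. The last column is the earlier work just described, and the other two hold for both binary and general models.

| | $dr=1$ | $dr\ge \frac1{k+1}$, fixed $k\ge1$ | $dr>0$ |
|---|---|---|---|
| original | NP | $\Sigma_2^P$ | NP (binary), $\Sigma_2^P$ (general) |
| updated, singletons | NP | $\Theta_2^P$ | $\Sigma_2^P$ |
| updated, conjunctions | NP | $\Pi_2^P$ | $D_2^P$ |

The reason is that a contingency may freeze variables at their actual values for free. Under the original definition, the choice of what to freeze affects a universally quantified condition, and this produces an alternation of quantifiers. The update makes that condition independent of the choice. The same analysis gives the exact additive error to which responsibility and blame can be approximated with an NP oracle (Theorem 6.1).

The first row corrects the literature. Chockler, Halpern, and Kupferman (2008) proved $\mathrm{FP}^{\mathrm{NP}[\log n]}$-completeness of responsibility in binary models, using a simplified definition. Their bound, and a corresponding bound for blame, are stated for the original HP definition by Chockler and Halpern (2004, Section 4) and by ACHI (Section 5). But the simplification does not preserve the degree of responsibility (Example 4.1). Theorem 4.2 identifies the gate sets for which the stated bounds are true. They hold for all two-input gates, but, barring a collapse, they fail for negation together with three-input majority.

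Several other results are related. Alechina, Halpern, and Logan (2017) prove $\Sigma_2^P$-completeness of a threshold problem for Halpern's (2015) third, *modified* definition. There the threshold is part of the input, and frozen variables are charged for. Bertossi and Salimi (2015) give parameterized algorithms for highly responsible tuples in databases. Caltais, Lopuhaä-Zwakenberg, and Stoelinga (2026) study causality in fault trees, which are monotone. Our reductions borrow from ACHI the encoding of a truth value by two variables, the use of the subsets in AC2 as a universal quantifier, and a two-conjunct gadget.

Sections 2 and 3 review definitions. Sections 4 and 5 treat the original and the updated definition, and Section 6 treats approximation. Three constructions are deferred to the appendix.

## 2 Causality, Responsibility, and Blame: A Review

### 2.1 Causal models

A *causal model* $M$ has finitely many exogenous variables and a finite set $\mathcal V$ of endogenous variables, all with finite ranges. Each endogenous variable has an equation giving its value in terms of other variables, and the dependencies are acyclic. A *root* is an endogenous variable with no endogenous parent. The model is *binary* if all ranges are $\{0,1\}$.

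A *context* $\vec u$ sets the exogenous variables, and so determines the *actual value* of every variable. An *intervention* $\gamma$ is a partial assignment to $\mathcal V$ that overrides the corresponding equations. We call the resulting solution a *world*. If $\varphi$ is a Boolean combination of *primitive events* $Y=y$, then $[\gamma]\varphi$ means that $\varphi$ holds in that world.

For $F\subseteq\mathcal V$, the intervention $F^*$ *freezes* $F$; that is, it sets each variable of $F$ to its actual value. A *change* is an intervention that assigns only non-actual values.

In all inputs, ranges are listed explicitly and equations are given by tables, formulas, or circuits. We write $N$ for the length of the input.

### 2.2 Causality

**Definition 2.1.** $\vec X=\vec x$ is a *cause* of $\varphi$ in $(M,\vec u)$ under the updated definition if the following conditions hold.

- **AC1.** $\vec X=\vec x$ and $\varphi$ hold in the actual world.
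- **AC2.** There are a partition $(Z,W)$ of $\mathcal V$ with $\vec X\subseteq Z$, and values $\vec x'$ and $\vec w$, such that
  - (a) $[\vec X\leftarrow\vec x',W\leftarrow\vec w]\neg\varphi$;
  - (b) $[\vec X\leftarrow\vec x,W'\leftarrow\vec w,F^*]\varphi$ for all $W'\subseteq W$ and $F\subseteq Z\setminus\vec X$.
- **AC3.** No proper subset of $\vec X$ satisfies AC2.

The original definition replaces (b) by **(b′)**, which requires only the case $W'=W$.

The triple $(W,\vec w,\vec x')$ is a *witness*. Conditions (a) and (b′) force $\vec x'\ne\vec x$, so AC3 is automatic for singletons. Under the original definition every cause is a singleton (Eiter and Lukasiewicz 2002; Hopkins 2001).

### 2.3 Responsibility and blame

The *changed part* of a witness is the restriction of $W\leftarrow\vec w$ to the variables that receive non-actual values. Its size is the *cost* of the witness.

**Definition 2.2** (Chockler and Halpern 2004; ACHI). The *degree of responsibility* of $\vec X=\vec x$ for $\varphi$ is $0$ if $\vec X=\vec x$ is not a cause of $\varphi$. Otherwise it is $1/(c+1)$, where $c$ is the least cost of a witness.

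Given a list of situations $(M,\vec u)$ with rational probabilities, the *degree of blame* of $\vec X\leftarrow\vec x$ is the expected degree of responsibility in $(M_{\vec X\leftarrow\vec x},\vec u)$. Here $M_{\vec X\leftarrow\vec x}$ is $M$ with the equations of $\vec X$ replaced by the constants $\vec x$.

We write $dr^o$ and $dr^u$ for responsibility under the original and the updated definition.

## 3 Relevant Complexity Classes

The class $\Theta_2^P$ consists of the languages decidable in polynomial time with nonadaptive NP queries (Wagner 1990). It is contained in $\Sigma_2^P\cap\Pi_2^P$. The class $D_2^P$ consists of intersections of a $\Sigma_2^P$ language with a $\Pi_2^P$ language.

The function classes $\mathrm{FP}^{A[\log n]}$ and $\mathrm{FP}^A_{\|}$ allow, respectively, logarithmically many queries and nonadaptive queries to an oracle in $A$. For function problems we use metric reductions (Krentel 1988): the reduction builds one instance, and computes its output from the answer and the original input.

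By a *sentence* we mean a closed formula
$$\Phi=\exists\vec a\,\forall\vec b\,\neg\chi(\vec a,\vec b),$$
with $\chi$ in conjunctive normal form. Deciding the truth of a sentence is $\Sigma_2^P$-complete (Wrathall 1976). We may assume that every clause contains a $b$-literal, by replacing each clause $C$ with $(C\vee b_0)\wedge(C\vee\neg b_0)$ for a fresh universal variable $b_0$.

## 4 Complexity for the Original HP Definition

The simplified definition of Chockler, Halpern, and Kupferman omits the sets $F$ from AC2(b′) and minimizes $|W|$. This gives a different number.

**Example 4.1.** Let $X$ and $G$ be binary roots with actual value 0, let $B$ have the equation $B=G$, and let $\varphi=\neg(G\wedge(X\leftrightarrow B))$. Under the contingency $G\leftarrow1$, the formula $\varphi$ holds exactly when $X=0$. So the simplified responsibility of $X=0$ is $1/2$. But AC2(b′) fails, since freezing $B$ falsifies $\varphi$. A witness must also set $B\leftarrow1$, and $dr^o=1/3$.

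To see when the difference affects complexity, fix a finite set $\Gamma$ of Boolean functions. A *$\Gamma$-model* is a binary model in which each equation applies one function from $\Gamma$ to a list of variables, possibly with repetitions. Exogenous variables supply constants. We cannot compose gates as freely as in circuit complexity, since each intermediate gate is a variable that a witness can freeze or change.

A *zigzag* of a Boolean function $f$ is a sequence of points $p_0,p_1,p_2,p_3$ along which the value of $f$ changes at every step, while each coordinate changes at most once. For example, $100,110,010,011$ is a zigzag of majority. Functions of two variables are zigzag-free. So are AND, OR, NAND, and NOR of any arity, since a zigzag takes each value at two distinct points.

Call $\Gamma$ *easy* if its functions are all monotone, all affine over $\mathrm{GF}(2)$, or all zigzag-free.

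**Theorem 4.2.** *Consider the original definition, for $\Gamma$-models and primitive effects $Y=y$.*

*(a) If $\Gamma$ is easy, then deciding $dr^o\ge1/(k+1)$ is in NP, even when $k$ is part of the input. Responsibility is in $\mathrm{FP}^{\mathrm{NP}[\log n]}$ and blame is in $\mathrm{FP}^{\mathrm{NP}}_{\|}$.*

*(b) Otherwise, deciding $dr^o\ge1/(k+1)$ is $\Sigma_2^P$-complete for each fixed $k\ge1$. Responsibility is $\mathrm{FP}^{\Sigma_2^P[\log n]}$-complete and blame is $\mathrm{FP}^{\Sigma_2^P}_{\|}$-complete.*

*The upper bounds in (b) hold for all models and effects.*

The lower bounds come from the following lemma, proved in Appendix A.

**Lemma 4.3.** *Suppose that $\Gamma$ is not easy. Given sentences $\Phi_1,\dots,\Phi_m$, at least one of which is true, we can construct in polynomial time a $\Gamma$-model, a context, a root $X$, and a primitive effect such that*
$$dr^o=\frac1{2+|\{t:\Phi_t\text{ is false}\}|}.$$

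**Proof of Theorem 4.2.** An upper bound for the threshold problem, with $k$ in the input, gives the bounds for the function problems. For responsibility we use binary search, and for blame we query all thresholds in all situations at once.

(a) We check AC1, guess a witness of cost at most $k$, and check AC2(a). It remains to check AC2(b′) in polynomial time. This is trivial unless $Y\in Z\setminus\{X\}$, so assume that it is.

*Monotone gates.* Suppose that $y=0$; the other case is dual. Let $F$ consist of the variables in $Z\setminus\{X\}$ with actual value 1. By induction along the network, this choice of $F$ maximizes every variable simultaneously. It is therefore the only choice we need to test.

In the remaining two cases, rename values so that every actual value is 0. Then $x=y=0$ and $x'=1$.

*Affine gates.* After the intervention $X\leftarrow0,W\leftarrow\vec w$, each $V\in Z\setminus\{X\}$ equals a constant $c_V$ plus the sum of some variables of $Z\setminus\{X\}$. Draw an edge to $V$ from each of these variables. We claim that AC2(b′) fails iff there is a path, possibly of length zero, from some $V$ with $c_V=1$ to $Y$.

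If there is no such path, then $Y$ and its ancestors are 0 for every $F$. Otherwise, take a shortest one and freeze all of $Z\setminus\{X\}$ outside it. The first variable on the path has value 1. Each later one has constant 0 and exactly one parent on the path. Hence $Y=1$.

*Zigzag-free gates.* Let $s$ be the world in AC2(a). Move into $W$, with value 0, every $V\in Z$ with $s(V)=0$. This alters neither $s$ nor the cost. It preserves AC2(b′), which already allowed these variables to be frozen. So we need only guess witnesses in which $s$ is 1 throughout $Z$.

For $V\in Z\setminus\{X\}$, substitute 0 in its equation for the endogenous parents that are 0 in $s$; these are all frozen by the witness. The resulting function $g$ has $g(\vec0)=0$, by the actual world, and $g(\vec1)=1$, by $s$. If $p\le q$ with $g(p)=1$ and $g(q)=0$, then $\vec0,p,q,\vec1$ would give a zigzag of the gate of $V$. So $g$ is monotone. Freezing can thus only lower values, and it suffices to test $F=\emptyset$.

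(b) In any model, the threshold problem is in $\Sigma_2^P$: guess a witness and quantify universally over $F$. For hardness, apply Lemma 4.3 to one true sentence, $k-1$ false sentences, and $\Phi$. Then $dr^o\ge1/(k+1)$ iff $\Phi$ is true.

For responsibility we use Krentel's argument. Consider a machine making $q=O(\log N)$ queries to a $\Sigma_2^P$ oracle. Call a string of $q$ answers *sound* if every query that it answers with 1 is a yes-instance. The correct string is the largest sound string, read as a binary number. For $0\le t<2^q$, let $\Phi_t$ express the $\Sigma_2^P$ statement that some sound string is at least $t$. Then $\Phi_0$ is true, and the number of false $\Phi_t$ determines the correct string. Lemma 4.3 recovers this number from $dr^o$.

For blame, let $\Phi_1,\dots,\Phi_m$ be nonadaptive queries. Let situation $i$ be given by Lemma 4.3 for a true sentence and $\Phi_i$, using the same cause and effect events in every situation. Give it probability $2^{i-1}/(2^m-1)$. Since $X$ is a root, replacing its equation by its actual value has no effect. The degree of blame is
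$$\frac13+\frac1{6(2^m-1)}\sum_{i:\ \Phi_i\text{ true}}2^{i-1},$$
which determines all the answers. ∎

Since $\Gamma$-models are binary, part (b) also settles the complexity for unrestricted binary models.

## 5 Complexity for the Updated HP Definition

The additional quantifier in the updated definition lets us split AC2 into two independent conditions.

**Lemma 5.1.** *Let $\gamma$ be a change whose domain is disjoint from $\vec X$, and let $O=\mathcal V\setminus(\vec X\cup\operatorname{dom}\gamma)$. Then $\gamma$ is the changed part of an updated witness iff*

- **(E)** *$[\vec X\leftarrow\vec x',\gamma,F^*]\neg\varphi$ for some $\vec x'$ and some $F\subseteq O$; and*
- **(A)** *$[\vec X\leftarrow\vec x,\gamma',F^*]\varphi$ for all $\gamma'\subseteq\gamma$ and all $F\subseteq O$.*

**Proof.** A contingency with changed part $\gamma$ consists of $\gamma$ and a frozen subset of $O$. Condition (E) says that some such contingency satisfies AC2(a). In AC2(b), a variable of $O$ can be either frozen or left alone, whether it lies in $W$ or in $Z$. So for every such contingency, AC2(b) is exactly (A). ∎

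For a given $\gamma$, condition (E) is in NP and condition (A) is in co-NP.

### 5.1 Singleton causes

**Theorem 5.2.** *For singleton causes and $k\ge1$, we can decide $dr^u\ge1/(k+1)$ in time $N^{O(k)}$ with nonadaptive NP queries. For each fixed $k\ge1$, the problem is $\Theta_2^P$-complete in both binary and general models.*

For hardness, we show that each unit of cost can encode logarithmically many existential bits. Given propositional formulas $\alpha(\vec s,\vec a)$ and $\beta(\vec s,\vec b)$, call an assignment to $\vec s$ *good* if it leaves $\alpha$ satisfiable and $\beta$ unsatisfiable. The next lemma is proved in Appendix B.

**Lemma 5.3.** *Suppose that $\vec s$ has $k\ell$ bits, where $k,\ell\ge1$. In time polynomial in $k$, $2^\ell$, $|\alpha|$, and $|\beta|$, we can construct a binary instance, whose candidate cause is a single root, such that $dr^u=1/(k+1)$ if some assignment is good, and $dr^u=0$ otherwise.*

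**Proof of Theorem 5.2.** There are at most $(N+1)^k$ changes of size at most $k$. Check AC1, and query (E) and (A) for each of them.

For hardness we use the census technique (Hemachandra 1989). Suppose that a polynomial-time machine asks nonadaptive NP queries. Let $\vec s$ encode a number $s$ in $\ell=O(\log N)$ bits, enough to count the queries. By the Cook–Levin theorem we can construct $\alpha$ and $\beta$ such that:

- $\alpha(\vec s,\cdot)$ is satisfiable iff there is a set of $s$ queries, all yes-instances, such that the machine accepts when exactly these are answered yes;
- $\beta(\vec s,\cdot)$ is satisfiable iff more than $s$ of the queries are yes-instances.

Then $s$ is good iff it is the number of yes-instances and the machine accepts. Pad $\vec s$ to $k\ell$ bits and apply Lemma 5.3. ∎

### 5.2 Conjunctive causes

We first bound the responsibility of a proper conjunction. The first step of the proof is essentially Theorem 2.3 of Halpern (2015).

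**Lemma 5.4.** *If $|\vec X|\ge2$, then $dr^u\le1/2$. If, in addition, all variables of $\vec X$ are roots, then $dr^u\le1/3$.*

**Proof.** Suppose that $\vec X=\vec x$ is a cause. Call a change $\delta$ *fatal* if $[\delta,F^*]\neg\varphi$ for some $F$ disjoint from its domain. If $\delta$ is a minimal fatal change, then each variable $V\in\operatorname{dom}\delta$ satisfies AC2 on its own. Indeed, for the change obtained by deleting $V$ from $\delta$, fatality gives (E) and minimality gives (A).

Now take a witness for $\vec X=\vec x$, with changed part $\gamma$. Together with the non-actual values in $\vec x'$, it forms a fatal change. Let $\delta$ be a minimal fatal subchange. It is nonempty by AC1 and avoids $\vec X$ by AC3. Hence $|\gamma|\ge1$.

If $|\gamma|=1$, then $\gamma=\delta$, so $[\gamma,F^*]\neg\varphi$ for some $F$. If the variables of $\vec X$ are roots, then $\vec X=\vec x$ in this world, contradicting (A). ∎

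**Corollary 5.5.** *The statements $dr^o=1$ and $dr^u=1$ are equivalent, and deciding them is NP-complete, even in binary models.*

**Proof.** Both require a singleton cause. Given AC1, a contingency of cost 0 automatically satisfies (b) and (b′). So both statements say that AC1 holds and that (E) holds with $\gamma$ empty.

For hardness, let $X$ be a root with value 0, let each $A_i$ have the equation $A_i=X$, and let $\varphi=\neg(X\wedge\alpha(\vec A))$. The responsibility of $X=0$ is 1 if $\alpha$ is satisfiable and 0 otherwise. ∎

Both bounds in Lemma 5.4 are attained on hard instances, as we show in Appendix C.

**Lemma 5.6.** *Fix $k\ge1$. From a sentence $\Phi$ we can construct in polynomial time a binary instance with $|\vec X|=2$ such that $dr^u=1/(k+1)$ if $\Phi$ is false, and $dr^u=0$ if $\Phi$ is true. If $k\ge2$, both variables of $\vec X$ can be taken to be roots.*

**Theorem 5.7.** *For each fixed $k\ge1$, deciding $dr^u\ge1/(k+1)$ for arbitrary conjunctions is $\Pi_2^P$-complete in both binary and general models.*

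**Proof.** By Lemma 5.1, the existence of a witness of cost at most $k$ is in $\Theta_2^P\subseteq\Pi_2^P$. Condition AC3 is in $\Pi_2^P$, since it says that no proper subset has a $\Sigma_2^P$ property. Hardness is Lemma 5.6. ∎

## 6 Approximating Responsibility and Blame

**Theorem 6.1.** *Let $\varepsilon_0$ be given by the following table.*

| | responsibility | blame |
|---|---|---|
| original | $1/4$ | $1/4$ |
| updated, singletons | $0$ | $0$ |
| updated, conjunctions | $1/4$ | $1/6$ |

*Fix $\varepsilon>0$. If $\varepsilon\ge\varepsilon_0$, the quantity can be approximated within additive error $\varepsilon$ in polynomial time with an NP oracle. If $\varepsilon<\varepsilon_0$, such approximation is $\Sigma_2^P$-hard, even in binary models.*

**Proof.** Averaging estimates of responsibility gives an estimate of blame with the same error bound.

For error $1/4$, use Corollary 5.5 to test whether $dr=1$. If not, then $dr\in[0,1/2]$, and we output $1/4$.

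For updated singletons, test all thresholds up to $k=\lceil1/\varepsilon\rceil$. This either determines $dr^u$ or shows that $dr^u<\varepsilon$, and takes time $N^{O(1/\varepsilon)}$.

For the blame of a proper conjunction, note that all variables of $\vec X$ are roots in $M_{\vec X\leftarrow\vec x}$. By Lemma 5.4 the blame lies in $[0,1/3]$, so we output $1/6$.

For the lower bound in the first row, apply Lemma 4.3 to one true sentence and $r$ copies of $\Phi$. Then $dr^o$ is $1/2$ if $\Phi$ is true and $1/(r+2)$ otherwise. For a large enough constant $r$, these differ by more than $2\varepsilon$. Since $X$ is a root, the same instance works for blame, with a single situation.

For the last row, use Lemma 5.6 with $k=1$ for responsibility and with $k=2$ for blame. ∎

The instances in the proof of Corollary 5.5 show that the oracle is needed for every $\varepsilon<1/2$, unless $\mathrm P=\mathrm{NP}$. The exponent $O(1/\varepsilon)$ is also unlikely to be improvable.

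**Theorem 6.2.** *Consider NP-oracle algorithms that approximate $dr^u$ within $\varepsilon$, for singleton causes in binary models.*

*(a) If there is one with running time polynomial in $N$ and $1/\varepsilon$, then $\Sigma_2^P=\mathrm P^{\mathrm{NP}}$.*

*(b) Suppose that for each $\varepsilon$ there is one with running time $O_\varepsilon(N^{g(1/\varepsilon)})$, where $g(t)=o(t)$. Then for every fixed $\delta>0$, sentences of length $L$ with $n$ existential variables can be decided in time $2^{\delta n}L^{O(1)}$ with an NP oracle.*

**Proof.** Given $\exists\vec s\,\forall\vec b\,\neg\chi$, apply Lemma 5.3 with $\alpha$ a tautology, $\beta=\chi$, and $\ell=\lceil n/k\rceil$. An approximation within $1/(3k+3)$ decides the sentence. For (a), take $k=n$.

For (b), the instance has length at most $(k2^\ell L)^c$ for an absolute constant $c$. Take a constant $k$ so large that $c\max\{1,g(3k+3)\}/k\le\delta$. ∎

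## Appendix A. Proof of Lemma 4.3

Call the actual value of a variable its *polarity*. From now on, we say that a variable has value 0 if it agrees with its polarity, and value 1 otherwise. Thus freezing sets a variable to 0, and changing sets it to 1.

### The gates

Since $\Gamma$ is not easy, it contains a non-monotone function, a non-affine function, and a function with a zigzag. We use the first two as in Post's (1941) completeness criterion.

**Copies.** Fixing all but one argument of the non-monotone function suitably gives negation. In our notation, negation copies the value and reverses the polarity.

The other gates require a particular polarity at each input position. If the variable to be read has the wrong one, we insert a fresh copy gate, called a *relay*. A copy gate can itself be given either polarity, by using a relay if necessary. So can a root, as the negation of a suitable exogenous variable.

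**AND and OR.** In the polynomial of the non-affine function, choose a minimal monomial of degree at least two. Keep two of its variables, set its other variables to 1, and set all remaining variables to 0. The result is a function of two variables with degree two, so it takes one of its values at a single point $e$. With input polarities $e$, it acts as OR. With the opposite polarities, it acts as AND.

**The gate $h$.** Take a zigzag $p_0,p_1,p_2,p_3$. By walking from $p_1$ to $p_2$ one coordinate at a time, we may assume that these two points differ in just one coordinate. Fix the coordinates that never change, and require polarities $p_0$ on the others. Feed argument $i$ to all the coordinates that change at step $i$, for $i=1,2,3$. When the positions of each argument carry a common value, we have
$$h(0,0,0)=0,\qquad h(1,0,0)=1,\qquad h(1,1,0)=0,\qquad h(1,1,1)=1.$$
The middle argument occupies a single position.

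### One link

From $\Phi=\exists\vec a\,\forall\vec b\,\neg\chi$ we build a *link*. It reads two outside variables, $G$ and $I$, and consists of the following variables and their relays.

1. For each occurrence of an $a$-literal in $\chi$, a *leaf*, which is a copy of $G$.
2. For each $b_j$, a copy $B_j$ of $G$, and $\bar B_j=h(G,B_j,I)$. These represent $b_j$ and $\neg b_j$.
3. For each clause, OR gates combining the variables of its literals from left to right, starting with a $b$-literal.
4. AND gates computing $K$, the conjunction of the clauses, of $G$, and of every relay that feeds the first argument of an $h$ gate of the link (including $E$ below).

The variables in items 1–4, with their relays and the first-argument relays of $E$, form the *tester*.

5. An AND/OR circuit with output $R$, expressing that
   - $I=1$;
   - all tester variables other than leaves are 1; and
   - for each $i$ such that both $a_i$ and $\neg a_i$ occur, all leaves of $a_i$ are 1 or all leaves of $\neg a_i$ are 1.
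6. The gate $E=h(G,I,R)$, a root $P$, and gates computing $(K\wedge E)\vee(I\wedge P)$. The output $J$ of the link is a copy of the result.

We choose the polarity of each leaf so that its OR gate in item 3 reads it without a relay. We give $B_j$, $I$, and $J$ the polarity of the middle argument of $h$, so that this argument never needs a relay.

The purpose of $R$ and $E$ is to prevent a witness from disabling the tester by freezing part of it.

Suppose that no variable of the link is changed, although some may be frozen. Then any link variable with value 1 obeys its equation. In particular, a relay of a variable with value 0 has value 0, and an AND/OR circuit outputs 1 only if its formula is true. Also $P=0$. Therefore:

> $(\ast)$ If $J=1$, then $K=E=G=1$, and every first-argument position of every $h$ gate carries 1.

**Claim 1.** *If $P\leftarrow1$ and $K$ is frozen, then $J=I$. If further link variables are frozen, then $J\le I$.*

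This is immediate from item 6.

**Claim 2.** *Suppose that $\vec a$ makes $\Phi$ true. Let $G=1$, and freeze the leaves of the literals that $\vec a$ falsifies. If $I=1$, then $J=1$. If $I=0$, then $J=0$, even if further link variables are frozen.*

If $I=1$, then $B_j=\bar B_j=1$ for all $j$. Each clause starts with a $b$-literal, so all tester variables other than leaves are 1. Thus $K=R=1$ and $E=h(1,1,1)=1$, which gives $J=1$.

Now let $I=0$, and suppose that $J=1$. Let $b_j$ be the value of $B_j$. By $(\ast)$ and $h(1,1,0)=0$, we have $\bar B_j=0$ whenever $B_j=1$. So every literal variable with value 1 represents a literal that is true under $(\vec a,\vec b)$. Since $K=1$, this assignment satisfies $\chi$, a contradiction.

**Claim 3.** *Suppose that $I=1$, that the only intervention in the link freezes a set $F$, and that $J=1$. Then $G=1$. If $\Phi$ is false, there is a set $F'\supseteq F$ of link variables such that freezing $F'$ gives $J=1$ when $G=1$ and $I=0$.*

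By $(\ast)$, $G=E=1$. Since $h(1,1,0)=0$, we must have $R=1$. So $F$ contains no tester variable other than leaves, and there is an $\vec a$ such that every leaf of a literal true under $\vec a$ has value 1.

As $\Phi$ is false, some $\vec b$ satisfies $\chi(\vec a,\vec b)$. Let $F'=F\cup\{B_j:b_j=0\}$ and set $I=0$. The leaves and the first-argument relays keep their values. If $b_j=1$, then $B_j=1$. If $b_j=0$, then $\bar B_j=h(1,0,0)=1$. Hence every clause evaluates to 1, and $K=1$.

Since $I=0$, we have $R=0$, so $E=h(1,0,0)=1$. Here we use that $E$, and the gates and relays leading from $K$ and $E$ to $J$, had value 1 before and so are not frozen. It follows that $J=1$.

### The chain

Take roots $G$ and $X=J_0$. For $t=1,\dots,m$, add a link for $\Phi_t$ that reads $G$ and $I=J_{t-1}$ and has output $J_t$. The candidate cause is $X=0$ and the effect is $J_m=0$, so AC1 holds. Let $d\le m-1$ be the number of false sentences. We show that the least cost of a witness is $d+1$.

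For the upper bound, change $G$, use Claim 2 in each true link, and use Claim 1 in each false link. The cost is $d+1$. By induction on $t$, every $J_t$ is 1 in AC2(a), and 0 in every world of AC2(b′).

For the lower bound, take any witness, and let $s$ be the world in AC2(a). Call a world of AC2(b′) a *$t$-test* if its set $F$ lies within links $1,\dots,t$. The variable $G$ has the same value in $s$ and in every such test.

If $J_t$ had the same value in $s$ and in some $t$-test, then so would all later links, contradicting AC2(b′). Hence $J_t\notin W$. The test that freezes $J_t$ now shows that $s(J_t)=1$, and therefore $J_t=0$ in every $t$-test. These last two statements also hold for $t=0$.

Suppose that link $t$ contains no changed variable. By Claim 3, $G$ is changed. If $\Phi_t$ were false, Claim 3 would also give a $t$-test with $J_t=1$, since freezing variables of link $t$ leaves $J_{t-1}=0$. So $\Phi_t$ is true.

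Thus, if $G$ is unchanged, every link contains a changed variable, and the cost is at least $m\ge d+1$. If $G$ is changed, every false link contains a changed variable, and the cost is again at least $d+1$. ∎

## Appendix B. Proof of Lemma 5.3

The model has roots $X$ and $S_{i,t}$, for $1\le i\le k$ and $t\in\{0,1\}^\ell$, all with actual value 0. It has variables $\vec A$ and $\vec B$ corresponding to $\vec a$ and $\vec b$, each with the equation $\bigvee_tS_{1,t}$. Thus all actual values are 0.

Let $\sigma$ say that, for each $i$, exactly one $S_{i,t}$ is 1. When $\sigma$ holds, the $k$ selected strings form an assignment to $\vec s$. Its bit $(i,q)$ is $\bigvee_{t:t_q=1}S_{i,t}$, and we substitute these formulas for $\vec s$. (This is the usual $k\log n$ encoding from parameterized complexity; see Flum and Grohe 2006.) The candidate cause is $X=0$, and the effect is $\neg\theta$, where
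$$\theta=\sigma\wedge\Big[\big(X\wedge\alpha(\vec s,\vec A)\wedge\vec B=\vec0\big)\vee\big(\neg X\wedge\beta(\vec s,\vec B)\big)\Big].$$
AC1 holds, since $\sigma$ is actually false.

Suppose that some assignment is good, and let $\gamma$ change the $k$ roots that select it. For (E), set $X\leftarrow1$, freeze $\vec B$, and freeze those variables of $\vec A$ that are 0 in a satisfying assignment of $\alpha(\vec s,\cdot)$. For (A), a proper subchange of $\gamma$ falsifies $\sigma$, while under $\gamma$ itself $\beta(\vec s,\cdot)$ is unsatisfiable. So there is a witness of cost $k$.

Conversely, let $\gamma$ be the changed part of any witness. Then $x'=1$. By (E), $\gamma$ changes $k$ roots that select some $\vec s$, so the cost is at least $k$. Moreover, $\alpha(\vec s,\cdot)$ is satisfiable, and $\gamma$ changes no variable of $\vec B$.

In (A), take $\gamma'=\gamma$. By freezing subsets of $\vec B$ we obtain every assignment to $\vec B$. So $\beta(\vec s,\cdot)$ is unsatisfiable, and $\vec s$ is good. ∎

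## Appendix C. Proof of Lemma 5.6

Let $\Phi=\exists\vec a\,\forall\vec b\,\neg\chi$. Take roots $G_1,\dots,G_d$ with actual value 0, and let $G$ abbreviate their conjunction. Add variables $A_i^0$, $A_i^1$, and $B_j$, each with equation $G$. We complete the model in one of two ways. The first adapts ACHI's gadget for AC3.

- **Version I** ($k\ge1$, $d=k$). The variables $X_1$ and $X_2$ have equation $G$. Let $\tau=X_1\wedge X_2$ and $\rho=(X_1\ne X_2)$.
- **Version II** ($k\ge2$, $d=k-1$). The variables $X_1$ and $X_2$ are roots with value 0, and there is a variable $H=G\wedge\neg X_1\wedge\neg X_2$. Let $\tau=X_1\wedge X_2\wedge H$ and $\rho=\neg H$.

The candidate cause is $X_1=0\wedge X_2=0$, and the effect is $\neg\theta$, where
$$\theta=G\wedge\bigwedge_i(A_i^0\ne A_i^1)\wedge\Big[(\tau\wedge\vec B=\vec0)\vee\big(\rho\wedge\chi(\vec A^1,\vec B)\big)\Big].$$
All actual values are 0, so AC1 holds. Note that the $A$ and $B$ variables do not depend on $X_1$, $X_2$, or $H$.

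**The pair satisfies AC2, with least cost $k$.** Let $\gamma$ change all the $G_i$ and, in Version II, also $H$. For (E), set $X_1$ and $X_2$ to 1, and freeze $\vec A^0$ and $\vec B$.

In (A) we have $X_1=X_2=0$, so $\tau$ is false. In Version I, $\rho$ is false too. In Version II, if $G$ holds then $H=1$, either by $\gamma$ or by its equation, so again $\rho$ is false. Thus (A) holds.

Every witness changes all the $G_i$. In Version II it also changes $H$. Otherwise, since $\vec x'\neq\vec 0$, we would have $H=0$ in the world of (E). Setting $X_1$ and $X_2$ to 0 and freezing $H$ would then keep $\theta$ true, contradicting (A).

By symmetry between $X_1$ and $X_2$, it remains to show that $X_1=0$ satisfies AC2 iff $\Phi$ is true.

**If $\Phi$ is true, then $X_1=0$ satisfies AC2.** Let $\vec a$ make $\Phi$ true. Let $\gamma$ change all the $G_i$, all the $A_i^{a_i}$, the variable $X_2$, and, in Version II, $H$. For (E), set $X_1\leftarrow1$, and freeze $\vec B$ and all the $A_i^{1-a_i}$.

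In (A), $\tau$ is false because $X_1=0$. If $G$ holds, then each $A_i^{a_i}$ is 1, either by $\gamma$ or by its equation. So $\theta$ would imply $\vec A^1=\vec a$ and $\chi(\vec a,\vec B)$, which is impossible.

**If $X_1=0$ satisfies AC2, then $\Phi$ is true.** Let $\gamma$ be the changed part of a witness, and consider the world of (E), in which $X_1=1$ and $\theta$ holds.

Suppose that $\rho$ holds there. In Version I, $X_2$ must be frozen; set $X_1\leftarrow0$ and unfreeze $X_2$. In Version II, $H$ is unchanged; set $X_1\leftarrow0$ and freeze $H$. In both cases $\theta$ remains true, contradicting (A).

So $\tau$ holds and $\vec B=\vec0$. In particular, no $B_j$ is changed. Let $\vec a$ be the value of $\vec A^1$. Now set $X_1\leftarrow0$ and, in Version II, drop $H$ from $\gamma$. Since $X_2$ is still 1, $\rho$ holds in both versions. By choosing which $B_j$ to freeze, we obtain every assignment $\vec b$. Condition (A) then gives $\neg\chi(\vec a,\vec b)$ for all $\vec b$, so $\Phi$ is true.

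Hence the pair satisfies AC3 exactly when $\Phi$ is false. ∎
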